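# Near-minimizers of flow map matching: A sharp exponential barrier for Lipschitz students, and how to remove it

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow map matching (FMM) trains a few-step generative model from data, using a velocity residual and a penalty that asks the forward and backward maps to invert each other. The true flow map minimizes this loss, but this does not tell us whether a small excess loss implies good samples. We settle that question for a Gaussian base and a drift with bounded first and second spatial derivatives. The students have a fixed, sufficiently large spatial Lipschitz constant, and their time derivatives obey bounds polynomial in the dimension $d$. For large $d$, the excess loss needed to certify the one-step generator in Wasserstein distance is $e^{-\Theta(d)}$. In fact, for any two targets of this kind, some student has exponentially small excess loss on the first and generates the second, up to exponentially small total variation error. The cause is geometric: every probability measure on the unit ball of $\mathbb R^{d+1}$ has an $O(1)$-Lipschitz autoencoder through $\mathbb R^d$ with exponentially small mean squared error. The barrier disappears on sufficiently narrow time strips, and also under polynomial bounds on the student's second spatial derivatives. Finally, one extra round trip at a third time gives a simulation-free loss that controls the time-averaged squared error linearly, with a constant depending only polynomially on the student's regularity bounds.

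## 1 Introduction

Generative models based on dynamical transport learn a velocity field by regression and sample by integrating it [2, 3]. Consistency models [4] and flow maps [1] replace the integration by a learned jump between two times, so that a sample costs only a few network evaluations.

Boffi, Albergo and Vanden-Eijnden [1] proposed a direct objective for this jump, called flow map matching. It needs no teacher, no simulation and no stop-gradient. A noisy sample is encoded by the model at another time and then decoded. The loss compares the decoded position and velocity with those of the sample. They prove that the flow map minimizes this loss, but their Wasserstein estimates concern only distillation. They also report that direct training is difficult for one-step maps and much easier on a narrow strip of time pairs.

We ask what the value of the direct loss certifies. The difficulty is that the decoder's velocity is tested only at points chosen by the encoder. If the encoder can move in a direction that the decoder ignores, the loss does not register the motion. Invariance of domain forbids this for exact inverses. We show that in high dimension an exponentially small reconstruction error is enough to allow it.

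Throughout, the base is Gaussian and the drift has two bounded spatial derivatives. Students are $L$-Lipschitz in space, and a parameter $M$ bounds their time derivatives. The contributions are:

- **Near-minimizers with a prescribed wrong output.** For large $d$, with $L=O(1)$ and $M=O(d^{3/2})$, the excess loss can be $e^{-\Omega(d)}$ while the one-step map agrees, on all but exponentially few seeds, with the flow of any other such drift (Theorem 3.3).
- **A matching guarantee.** The excess loss controls the error up to a factor exponential in $d$. For fixed large $L$ and $M=d^2$, the certification threshold is therefore $e^{-\Theta(d)}$ (Theorem 3.4, Corollary 3.5).
- **Remedies.** Bounded curvature gives a polynomial guarantee. A narrow strip, or one additional term in the loss, gives a linear bound with no explicit dependence on $d$ (Theorems 3.4, 3.6 and 3.7).
- **Lipschitz dimension reduction.** Any distribution on a high-dimensional ball can lose one dimension at exponentially small mean squared cost, with universal Lipschitz constants (Corollary 4.2).

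These results concern values of the population loss. We do not claim that gradient descent finds the students we construct, and we do not optimize constants.

## 2 Related Work

**Guarantees for flow maps.** Wasserstein estimates are known for velocity regression [2], for Lagrangian and Eulerian distillation [1], and for self-distillation [5]. Recent work studies the convergence of stop-gradient training [6, 7]. These results concern other objectives. We know of no earlier quantitative bound, upper or lower, for the direct loss of [1].

**Approximate invertibility.** Reconstruction and bidirectional penalties appear in free-form flows [8] and in few-step models [9, 10, 11]. Reference [10] also imposes consistency at reconstructed states, in a spirit related to Section 3.5. Other methods build invertibility into the architecture [12, 13], and our strip condition is the contraction condition of [12]. Chu, Zhmoginov and Sandler [14] observed that cycle-consistent networks hide information in high-frequency signals. Our construction hides information in this way while keeping both maps uniformly Lipschitz.

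**Stable compression.** Lipschitz encoders and decoders are studied in worst-case approximation theory [15], from which we take the use of Kirszbraun's theorem to build decoders. Lipschitz decoders also appear in analog compression [16]. Our code borrows from the feedback scheme of Schalkwijk and Kailath [17], where each transmission carries an amplified copy of the previous error. It superposes features at geometric scales, as in Assouad's embedding [18]. The homotopy in our upper bound comes from the classical proof of invariance of domain [19].

## 3 Certifying Flow Map Matching

This section states the results on FMM, and Section 4 gives the geometric theorem behind them. Proofs are in Appendices A and B. The letters $c,C,d_0$ denote positive universal constants, while $c_\Lambda,C_\Lambda$ depend only on $\Lambda$ below. Their values may change between occurrences. Derivatives are measured in operator norm.

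### 3.1 Interpolants, students and the direct loss

Let $I_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$ be a stochastic interpolant from $\rho_0$ to $\rho_1$ on $\mathbb R^d$, with $\int_0^1\mathbb E|\dot I_t|^2dt<\infty$. Its drift is $b_t(x)=\mathbb E[\dot I_t\mid I_t=x]$. The flow map solves $\partial_tX_{s,t}=b_t(X_{s,t})$ with $X_{s,s}=\mathrm{id}$, and $X_{0,t}$ pushes $\rho_0$ onto the law of $I_t$ [1, 2].

**Assumption 3.1.** *The base is $\rho_0=\mathsf N(0,\mathrm{Id})$. The fields $b,\nabla b,\nabla^2b$ are continuous and, for some $\Lambda\ge1$,*
$$|b_t(0)|\le\Lambda\sqrt d,\qquad \|\nabla b_t\|\le\Lambda,\qquad\|\nabla^2b_t\|\le\Lambda. \tag{3.1}$$

This assumption is in force throughout the section. For the linear interpolant with independent endpoints, it holds with $\Lambda$ independent of $d$ for products of a fixed finite Gaussian mixture with a common variance.

**Definition 3.2** (Regular student). *Let $L,M\ge1$. A $C^1$ map $\hat X_{s,t}(x)$ with $\hat X_{s,s}=\mathrm{id}$ is $(L,M)$-regular if, for all $s,t,x$,*
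$$\operatorname{Lip}\hat X_{s,t}\le L,\qquad \operatorname{Lip}\partial_t\hat X_{s,t}\le M,\qquad |\partial_s\hat X_{s,t}(x)|+|\partial_t\hat X_{s,t}(x)|\le M(\sqrt d+|x|).$$

Write $Y_{s,t}=\hat X_{t,s}(I_t)$ for the encoded sample. On the strip $S_h=\{(s,t)\in[0,1]^2:|t-s|\le h\}$, with $0<h\le1$, the direct loss of [1, §3.5] is
$$\mathcal L_{\mathsf{FMM}}(\hat X)=\int_{S_h}\mathbb E\Big[|\partial_t\hat X_{s,t}(Y_{s,t})-\dot I_t|^2+|\hat X_{s,t}(Y_{s,t})-I_t|^2\Big]ds\,dt .$$
Here $\partial_t$ acts on the second time argument, with the spatial argument held fixed. Conditioning on $I_t$ shows that the excess $\mathcal L_{\mathsf{FMM}}(\hat X)-\mathcal L_{\mathsf{FMM}}(X)$ equals
$$\mathcal E_h=\int_{S_h}\mathbb E\Big[|\partial_t\hat X_{s,t}(Y_{s,t})-b_t(I_t)|^2+|\hat X_{s,t}(Y_{s,t})-I_t|^2\Big]ds\,dt. \tag{3.2}$$
We compare it with the error
$$\mathrm{Err}_h=\int_{S_h}\mathbb E|\hat X_{s,t}(I_s)-X_{s,t}(I_s)|^2\,ds\,dt,$$
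and drop the subscripts when $h=1$. For a regular student, this error controls the law $\hat\rho_1=\hat X_{0,1}\sharp\rho_0$ of one-step samples (Appendix B.5):
$$\big(W_2^2(\hat\rho_1,\rho_1)/d\big)^2\le C_\Lambda L^2M^2\,\mathrm{Err}/d. \tag{3.3}$$

### 3.2 Near-minimizers with the wrong output

The main result says that, among near-minimizers, the one-step map can be prescribed.

**Theorem 3.3** (Spurious near-minimizers). *Let $d\ge d_0$ and $h\in(0,1]$. Let $b'$ be any vector field with the continuity and bounds of Assumption 3.1, and let $X'$ be its flow map. There is a $(C_\Lambda,C_\Lambda d^{3/2}/h)$-regular student with*
$$\mathcal E(\hat X)\le C_\Lambda h^{-2}e^{-cd}$$
*such that $\hat X_{s,t}=X_{s,t}$ for $|t-s|\le h/3$, and*
$$\hat X_{s,t}(X_{0,s}(x))=X_{1,t}(X'_{0,1}(x))\qquad\text{for } t-s\ge 2h/3,\ |x|\le2\sqrt d. \tag{3.4}$$
*If $|b-b'|\le\Lambda\sqrt d$ everywhere, the student can be chosen so that (3.4) holds for all $x$.*

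In particular, $\hat X_{0,1}=X'_{0,1}$ outside a set of Gaussian measure at most $e^{-d/2}$. If $b'$ is the drift for another target, the student generates that target up to total variation error $e^{-d/2}$.

Outside the band $h/3<|t-s|<2h/3$, this student is exactly invertible and solves $\partial_t\hat X_{s,t}=b_t(\hat X_{s,t})$. Inside the band it loses its initial condition at almost no cost.

### 3.3 Wasserstein control

The loss does control the error, and Theorem 3.3 exhibits the worst possible order of dependence on $d$.

**Theorem 3.4** (Error bounds for FMM). *Let $\hat X$ be $(L,M)$-regular.*

*(a) We have*
$$\mathrm{Err}\le(C_\Lambda L)^{20d}M^2\,\mathcal E\log^2(e+1/\mathcal E).$$

*(b) If $\hat X$ is also $C^2$ in space with $\|\nabla^2\hat X_{s,t}\|\le M$, then*
$$\mathrm{Err}\le C_\Lambda(LMd)^C\,(\mathcal E+\sqrt{\mathcal E})\log(e+1/\mathcal E).$$

The right-hand sides are read as zero when $\mathcal E=0$. Part (b) shows that fine-scale structure is necessary in Theorem 3.3. Part (a) gives the sharp threshold.

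**Corollary 3.5** (Certification threshold). *Fix $\Lambda$ and $L\ge C_\Lambda$, and let $d\ge C_\Lambda$. For $w\in[1/d,\sqrt d]$, define*
$$\varepsilon_*=\inf\big\{\mathcal E(\hat X):\ \hat X\text{ is }(L,d^2)\text{-regular},\ W_2(\hat\rho_1,\rho_1)\ge w\big\}.$$
*For every interpolant satisfying Assumption 3.1,*
$$e^{-C(\Lambda,L)\,d}\le\varepsilon_*\le e^{-cd}.$$

The barrier therefore does not depend on a difficult target. It is present even when $\rho_1$ is the standard Gaussian.

### 3.4 Training on a strip

The parameterization used in [1] is $\hat X_{s,t}(x)=x+(t-s)v_{s,t}(x)$. The relevant quantity turns out to be the strip width times the Lipschitz constant of $v$.

**Theorem 3.6** (Narrow strips). *If $\hat X$ is $(L,M)$-regular and $h\operatorname{Lip}v_{s,t}\le\ell<1$ on $S_h$, then*
$$\mathrm{Err}_h\le C(1-\ell)^{-4}M^2\,\mathcal E_h .$$

The students of Theorem 3.3 satisfy $h\operatorname{Lip}v_{s,t}\le C_\Lambda$, since they are $C_\Lambda$-Lipschitz and exact on $S_{h/3}$. By (3.4), they already fail inside $S_h$. The guarantee thus changes from polynomial to exponential when $h\operatorname{Lip}v$ is of order one. This is consistent with the advantage of strips reported in [1, §3.7].

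### 3.5 Direct training with three times

One-step maps need the full square of times. To repair the loss there, we require that a code produced at time $t$ survive a round trip through an independent time $u$:
$$\mathcal R(\hat X)=\int_{[0,1]^3}\mathbb E\big|\hat X_{u,s}\big(\hat X_{s,u}(Y_{s,t})\big)-Y_{s,t}\big|^2\,ds\,dt\,du .$$

**Theorem 3.7** (Three-time flow map matching). *The flow map minimizes $\mathcal L_{\mathsf{FMM}}+\mathcal R$ with $h=1$, and the excess of this loss is $\mathcal E+\mathcal R$. Every $(L,M)$-regular student satisfies*
$$\mathrm{Err}\le CL^4M^3(\mathcal E+\mathcal R).$$

The constant $C$ depends on neither $d$ nor $\Lambda$. The new term costs two network evaluations.

> **Algorithm 1: Three-time flow map matching.** Repeat:
> 1. Draw a batch of uniform times $(s,t,u)$ and interpolant samples $(I_t,\dot I_t)$.
> 2. Set $Y=\hat X_{t,s}(I_t)$.
> 3. Take a gradient step on the batch mean of
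> $$|\partial_t\hat X_{s,t}(Y)-\dot I_t|^2+|\hat X_{s,t}(Y)-I_t|^2+|\hat X_{u,s}(\hat X_{s,u}(Y))-Y|^2 .$$

## 4 The Geometric Mechanism

Theorem 3.3 rests on a way to write one extra real number into a sample. The construction starts at the identity and makes order $d$ moves, each larger than the last by a constant factor.

**Theorem 4.1** (Hidden clock). *There is a universal $\lambda\ge2$ with the following property. Let $d\ge d_0$, let $\mu$ be any probability measure on $\mathbb R^d$, and let $\eta>0$. There exist an integer $K\in[cd,d]$, a closed set $A$ with $\mu(A^c)\le e^{-cd}$, and smooth $C$-Lipschitz maps $\Phi_0=\mathrm{id},\Phi_1,\dots,\Phi_K$ with*
$$|\Phi_k-\mathrm{id}|\le\eta_k:=\eta\lambda^{k-K}.$$
*The maps $\Phi_{k,\theta}=(1-\theta)\Phi_{k-1}+\theta\Phi_k$ satisfy, for $x,x'\in A$ and $\theta,\theta'\in[0,1]$,*
$$|x-x'|+\eta_k|\theta-\theta'|\le C\big(|\Phi_{k,\theta}(x)-\Phi_{k,\theta'}(x')|+\eta_1\big)\qquad(1\le k\le K), \tag{4.1}$$
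$$\operatorname{dist}(\Phi_{k,\theta}(x),A)\ge c\eta_k\qquad(2\le k\le K). \tag{4.2}$$

By (4.1), one motionless decoder recovers $x$ throughout each move, with exponentially small error of order $\eta_1$. By (4.2), encoded points can be distinguished from typical data. A single map can therefore encode data and decode codes, as the symmetric loss requires.

The proof finds $K$ nonlinear coordinates whose typical values are much smaller than the room available along them. Coordinate $k-1$ stores an amplified copy of coordinate $k$, which frees coordinate $k$ to move. Only the smallest coordinate is lost.

**Corollary 4.2** (Lipschitz dimension reduction). *Let $d\ge d_0$. For every random vector $z$ in the unit ball of $\mathbb R^{d+1}$, there are $C$-Lipschitz maps $E:\mathbb R^{d+1}\to\mathbb R^d$ and $D:\mathbb R^d\to\mathbb R^{d+1}$ with*
$$\mathbb E|D(E(z))-z|^2\le Ce^{-cd}.$$
*If $z$ is uniform, every pair of $L$-Lipschitz maps, $L\ge1$, has root mean squared error at least $\frac16(3L)^{-2d}$.*

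Averaging is essential here. By the Borsuk–Ulam theorem, any continuous $E$ identifies two antipodal unit vectors, so the worst-case error over the ball is at least one.

## 5 Conclusion

For smooth drifts, a Gaussian base and regular students with a large fixed Lipschitz constant, the direct FMM loss certifies one-step samples only at exponentially fine precision. Narrow strips, curvature bounds and a third time each remove this obstruction. Our counterexamples use Lipschitz extension, so they come with no bound on network size. Whether small networks realize them, and whether training approaches them, remain open.

## References

1. N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507.
2. M. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.
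3. Y. Lipman et al. Flow matching for generative modeling. ICLR, 2023.
4. Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.
5. N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825.
6. M. Shen et al. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
7. I. Nath et al. On the stability and convergence of flow map training. arXiv:2610.20674.
8. F. Draxler et al. Free-form flows: Make any architecture a normalizing flow. AISTATS, 2024.
9. Y. Dai et al. BiFM: Bidirectional flow matching for few-step image editing and generation. arXiv:2603.24942.
10. There and back again: Higher-order bidirectional consistency for few-step flow matching. arXiv:2612.18933.
11. When does round-trip supervision hurt few-step flow maps? arXiv:2612.33980.
12. J. Behrmann et al. Invertible residual networks. ICML, 2019.
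13. F. Ruscio et al. Normalizing flow maps. arXiv:2610.22711.
14. C. Chu, A. Zhmoginov, M. Sandler. CycleGAN, a master of steganography. arXiv:1712.02950.
15. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. Found. Comput. Math., 2022.
16. Y. Wu, S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. IEEE Trans. Inf. Theory, 2010.
17. J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Trans. Inf. Theory, 1966.
18. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 1983.
19. K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
21. R. Adler, J. Taylor. *Random Fields and Geometry*. Springer, 2007.

## A Proofs for Section 4

### A.1 Tools

We use three standard Gaussian estimates [20, 21].

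- **(G1)** A standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+t$ with probability at most $e^{-t^2/2}$.
- **(G2)** For $K\le d$, all singular values of a standard Gaussian $d\times K$ matrix are within $\sqrt K+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.
- **(G3)** Let $G$ be a continuous centered Gaussian process on a subset of the ball of radius 2 in $\mathbb R^m$, with $\mathbb EG_p^2\le C$ and $\mathbb E(G_p-G_q)^2\le C|p-q|^2$. Then $\sup|G|\le C'\sqrt m$ with probability at least $1-e^{-m}$. This follows from Sudakov–Fernique comparison with a linear process and the Borell–TIS inequality.

Kirszbraun's theorem extends a Lipschitz map from any subset of a Euclidean space to the whole space, with the same constant. Projection onto a ball then preserves a bound on its values. Mollification makes it smooth, with arbitrarily small uniform change.

**Lemma A.1.** *Suppose a family of pairs satisfies $|z_i-z_j|\le Q(|y_i-y_j|+\epsilon)$ and $|z_i|\le R$. There is a smooth $2Q$-Lipschitz map $D$ with $|D|\le R$ and $|D(y_i)-z_i|\le5Q\epsilon$ for all $i$.*

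*Proof.* Take a maximal subfamily whose $y_i$ are $\epsilon$-separated. On it, $y_i\mapsto z_i$ is $2Q$-Lipschitz, and we extend this map. Every other $y_i$ is within $\epsilon$ of the subfamily, so its error is at most $2Q\epsilon+2Q\epsilon$. Now mollify. ∎

### A.2 Thin coordinates

Given scales $\eta_j=\eta\lambda^{j-K}$, write $\|u\|_*^2=\sum_{j=1}^Ku_j^2/\eta_j^2$ for $u\in\mathbb R^K$.

**Lemma A.2.** *There is a universal $C_0\ge1$ with the following property. Let $\lambda\ge2$, $\eta>0$, $\delta\in(0,\frac12]$ and $K=\lfloor\delta^2d/4\rfloor\ge1$. For any probability measure $\mu$, there are a smooth map $\nu:\mathbb R^d\to\mathbb R^K$ and a closed set $A$ with*
$$\mu(A^c)\le e^{-\delta^2d/8}+2e^{-d/32}+(K+1)e^{-d}. \tag{A.1}$$
*Let $N(x)$ be the matrix with columns $\nabla\nu_j(x)$. For $x,x'\in A$ and $u\in\mathbb R^K$:*

1. $\|\nu(x)\|_*\le\delta$;
2. $|u|/2\le|N(x)u|\le2|u|$;
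3. $|(N(x')-N(x))u|\le C_0\|u\|_*|x'-x|$;
4. $|u\cdot(\nu(x')-\nu(x))-N(x)u\cdot(x'-x)|\le C_0\|u\|_*|x'-x|^2$;
5. $|\nu(x')-\nu(x)|\le C_0|x'-x|$.

*Proof.* Let $f_1,\dots,f_K$ be independent smooth centered Gaussian fields with covariance $e^{-|x-x'|^2/2}$. Set
$$\nu_j(x)=\eta_jf_j(x/\eta_j)/\sqrt d .$$
Let $A$ be the closed set of points $x$ at which properties 1 and 2 hold, together with
$$\|\nabla^2(u\cdot\nu)(x)\|\le C\|u\|_*\ \text{ for all }u,\qquad \sup_{B(x,\eta_j)}\|\nabla^3\nu_j\|\le C\eta_j^{-2}\ \text{ for all }j. \tag{A.2}$$

Fix $x$. The values $f_j(x/\eta_j)$ form a standard Gaussian vector, and $\sqrt d\,N(x)$ is a standard Gaussian matrix. Thus (G1) and (G2) give the first two terms of (A.1).

For (A.2), use stationarity and apply (G3) to the processes
$$(a,v)\mapsto\sum_ja_j\nabla^2f_j(0)[v,v],\qquad (y,v)\mapsto\nabla^3f_j(y)[v,v,v],$$
where $a,y,v$ range over unit balls. Their variances and increments can be computed from the spectral variable $\omega\sim\mathsf N(0,\mathrm{Id})$. The squared increments are
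$$\sum_j\mathbb E\big|a_j(\omega\cdot v)^2-a'_j(\omega\cdot v')^2\big|^2\quad\text{and}\quad\mathbb E\big|(\omega\cdot v)^3e^{i\omega\cdot y}-(\omega\cdot v')^3e^{i\omega\cdot y'}\big|^2.$$
Both are at most a universal constant times the squared distance between the indices. By polarization, (A.2) fails with probability at most $(K+1)e^{-d}$. These bounds hold for every $x$, so Fubini's theorem gives a realization satisfying (A.1).

Now take distinct $x,x'\in A$ and put $\varrho=|x'-x|$. Call $j$ *coarse* if $\eta_j\ge\varrho$, and *fine* otherwise. Then
$$\sum_{\rm coarse}\varrho/\eta_j\le2,\qquad\sum_{\rm fine}\eta_j\le2\varrho,\qquad|u_j|\le\eta_j\|u\|_* .$$

Apply Taylor's formula and (A.2) to the coarse part of $u$. Its contribution to property 3 is at most
$$C\|u\|_*\varrho+C\sum_{\rm coarse}|u_j|\varrho^2/\eta_j^2\le C\|u\|_*\varrho .$$
Its contribution to property 4 obeys the same bound with an extra factor $\varrho$.

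For the fine part, use $|\nu_j|\le\eta_j$ and $|\nabla\nu_j|\le2$ at both points. The contributions to properties 3 and 4 are at most
$$4\sum_{\rm fine}|u_j|\le8\|u\|_*\varrho\qquad\text{and}\qquad\sum_{\rm fine}|u_j|(2\eta_j+2\varrho)\le8\|u\|_*\varrho^2.$$

For property 5, each coarse increment of $\nu$ differs from its linearization by at most $C\varrho^2/\eta_j$. These errors sum to $C\varrho$, and the linearization has norm at most $2\varrho$. The fine increments sum to at most $4\varrho$. ∎

From now on, fix the universal constants
$$a=\frac1{1000C_0},\qquad\lambda=160C_0,\qquad\delta=\frac a{16\lambda^2},$$
and define $\Psi(x,u)=x+N(x)u$. The symbol $\Delta$ denotes a primed quantity minus its unprimed version.

**Lemma A.3.** *Let $x,x'\in A$ and $\|u\|_*,\|u'\|_*\le a$, with $\Delta u$ supported on a set $J$ of indices. Then*
$$|\Delta x|\le2|\Delta\Psi|+4|\Delta u|,\qquad|\Delta u|\le16|\Delta\Psi|+8|(\Delta\nu)_J|. \tag{A.3}$$

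*Proof.* Write $N=N(x)$. Since $\Delta\Psi=\Delta x+N\Delta u+(N(x')-N)u'$, property 3 gives
$$|\Delta x+N\Delta u|\le|\Delta\Psi|+C_0a|\Delta x| .$$
This implies the first inequality. For the second, we may assume $|\Delta\Psi|\le|\Delta u|$, so that $|\Delta x|\le6|\Delta u|$. Properties 2 and 4 give
$$\begin{aligned}\tfrac14|\Delta u|^2&\le N\Delta u\cdot(\Delta x+N\Delta u)-N\Delta u\cdot\Delta x\\&\le2|\Delta u|\big(|\Delta\Psi|+6C_0a|\Delta u|\big)+|\Delta u|\,|(\Delta\nu)_J|+72C_0a|\Delta u|^2 .\end{aligned}$$
The claim follows because $84C_0a<1/8$. ∎

### A.3 Proof of Theorem 4.1

Take $K,\nu,A$ from Lemma A.2. For large $d$ we have $K\ge\max(2,cd)$ and $\mu(A^c)\le e^{-cd}$. Let $\mathbf e_j$ be the standard basis of $\mathbb R^K$, and put $\nu_{K+1}=0$. Define $u^0=0$ and
$$u^k(x)=\lambda\sum_{j\le k}\nu_{j+1}(x)\,\mathbf e_j+\frac a4\eta_k\,\mathbf e_k\qquad(1\le k\le K).$$
On $A$, the first term has $*$-norm at most $\lambda^2\delta=a/16$. In particular,
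$$|\lambda\nu_{j+1}|\le a\eta_j/16,\qquad\|u^k\|_*\le a. \tag{A.4}$$
Set $\Phi_k(x)=\Psi(x,u^k(x))$ on $A$. By Lemma A.2, $\Phi_k-\mathrm{id}$ is $C$-Lipschitz there and bounded by $2a\eta_k$.

We have $\Phi_{k,\theta}(x)=\Psi(x,u)$ with $u=(1-\theta)u^{k-1}(x)+\theta u^k(x)$. This vector is supported on $J=\{1,\dots,k\}$, and
$$u_j=\lambda\nu_{j+1}\ \ (j\le k-2),\qquad u_{k-1}=\lambda\nu_k+(1-\theta)\frac a4\eta_{k-1},\qquad u_k=\theta\Big(\lambda\nu_{k+1}+\frac a4\eta_k\Big).$$
When $k=1$, only the last formula is present.

**Decoding.** Compare $(x,\theta)$ with $(x',\theta')$. By (A.4), the bracket in $u_k$ is at least $a\eta_k/8$. Hence
$$\tfrac a8\eta_k|\Delta\theta|\le|\Delta u|+\lambda C_0|\Delta x|. \tag{A.5}$$
The other components, together with (A.5) and (A.3), give
$$\lambda|(\Delta\nu)_{\{2,\dots,k\}}|\le|\Delta u|+\frac{a\eta_k}{4\lambda}|\Delta\theta|\le2|\Delta u|+2C_0|\Delta x|\le10C_0\big(|\Delta u|+|\Delta\Psi|\big).$$
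Also $|\Delta\nu_1|\le\eta_1$. Substituting into (A.3) and using $\lambda=160C_0$ yields
$$|\Delta u|\le16|\Delta\Psi|+8\eta_1+\tfrac12\big(|\Delta u|+|\Delta\Psi|\big).$$
Thus $|\Delta u|\le33|\Delta\Psi|+16\eta_1$. With (A.3) and (A.5), this proves (4.1).

**Separation.** Let $k\ge2$. If $\theta\ge\frac12$, then $u_k\ge a\eta_k/16$. Otherwise $u_{k-1}\ge a\eta_{k-1}/16$. In both cases $|u|\ge\lambda\delta\eta_k$. Apply (A.3) to $(x,u)$ and $(x',0)$, for any $x'\in A$. Since $|(\Delta\nu)_J|\le2\delta\eta_k$,
$$\lambda\delta\eta_k\le16|\Phi_{k,\theta}(x)-x'|+16\delta\eta_k .$$
The distance to $A$ is therefore at least $\delta\eta_k$.

Finally, extend each $\Phi_k-\mathrm{id}$, $k\ge1$, to $\mathbb R^d$ with the same bounds. Mollify it with uniform error at most $\delta\eta_1/2$. This preserves (4.1) and (4.2) up to constants. ∎

### A.4 Proof of Corollary 4.2

Write $z=(x,\tau)$ and apply Theorem 4.1 to the law of $x$, with $\eta=1$. Set $E(z)=\Phi_{K,(1+\tau)/2}(x)$, clipping $\tau$ to $[-1,1]$. This map is $C$-Lipschitz. By (4.1) and Lemma A.1, there is a $C$-Lipschitz decoder with $|D|\le1$ whose error on the ball is at most $C\lambda^{1-K}$ when $x\in A$. Otherwise its error is at most 2. This proves the upper bound.

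For the lower bound, suppose the root mean squared error is at most $\epsilon\in(0,1]$. The encoded ball is covered by $(3L^2/\epsilon)^d$ balls of radius $\epsilon/L$. By Markov's inequality, at least half of the unit ball lies within $3\epsilon$ of the decoded centers. Hence $(3L^2/\epsilon)^d(3\epsilon)^{d+1}\ge\frac12$, which is the claim. ∎

## B Proofs for Section 3

By (3.1) and Grönwall's inequality,
$$\|\nabla X_{s,t}\|\le e^\Lambda,\qquad\|\nabla^2X_{s,t}\|\le C_\Lambda,\qquad|X_{s,t}(x)|\le C_\Lambda(\sqrt d+|x|).$$
We also use the Eulerian equation $\partial_sX_{s,t}=-(\nabla X_{s,t})b_s$.

### B.1 Proof of Theorem 3.3

**Step 1: a deformation of the seeds.** Trajectories of $b'$ starting in $B(0,2\sqrt d)$ remain in $B(0,R\sqrt d)$, for some $R=R(\Lambda)$. Replace $b'$ by
$$b+\zeta\big(|x|^2/(R^2d)\big)(b'-b),$$
where $\zeta$ is a smooth cutoff equal to 1 on $[0,1]$ and to 0 beyond 2. Those trajectories are unchanged, (3.1) holds with $C_\Lambda$, and now $|b'-b|\le C_\Lambda\sqrt d$. If $|b'-b|\le\Lambda\sqrt d$ already, skip this replacement.

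Put $Z^+_\theta=X_{\theta,0}\circ X'_{0,\theta}$ and $Z^-_\theta=(Z_\theta^+)^{-1}$. Then
$$\partial_\theta Z^+_\theta=\big[(\nabla X_{\theta,0})(b'_\theta-b_\theta)\big]\circ X'_{0,\theta},$$
and the formula for $Z^-$ exchanges the two drifts. Hence $Z_0^\pm=\mathrm{id}$ and
$$\|\nabla Z^\pm_\theta\|+\|\nabla^2Z^\pm_\theta\|\le C_\Lambda,\qquad|\partial_\theta Z^\pm_\theta|+\operatorname{Lip}\partial_\theta Z^\pm_\theta\le C_\Lambda\sqrt d. \tag{B.1}$$

Apply Theorem 4.1 to $\mu=\frac13(\rho_0+Z_1^+\sharp\rho_0+Z_1^-\sharp\rho_0)$. Take $\eta$ to be a sufficiently large multiple of $\sqrt d$, with the multiple depending only on $\Lambda$. The set
$$A_*=A\cap Z_1^+(A)\cap Z_1^-(A)$$
satisfies $\rho_0(A_*^c)\le3e^{-cd}$.

**Step 2: encoders.** We make $2K$ moves. Move $m$ has scale index $k=\min(m,2K+1-m)$ and encoders
$$E^\pm_{m,\theta}=\begin{cases}\Phi_{k,\theta},&m<K,\\ Z^\pm_\theta\circ\Phi_{K,\theta},&m=K,\\ Z^\pm_1\circ\Phi_{k,1-\theta},&m>K.\end{cases}$$
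Consecutive moves share an endpoint. The path starts at $\mathrm{id}$ and ends at $Z_1^\pm$.

Let $B_m^\pm=\mathrm{id}$ for $m\le K$ and $B_m^\pm=Z_1^\pm$ for $m>K$. On all of $\mathbb R^d$,
$$|E^\pm_{m,\theta}-B_m^\pm|+|\partial_\theta E^\pm_{m,\theta}|\le C_\Lambda\eta_k,\qquad\operatorname{Lip}E^\pm_{m,\theta}\le C_\Lambda,\qquad\operatorname{Lip}\partial_\theta E^\pm_{m,\theta}\le C_\Lambda\sqrt d. \tag{B.2}$$
For $x,x'\in A$, write $y=E^\pm_{m,\theta}(x)$ and $y'=E^\pm_{m,\theta'}(x')$. We claim that
$$|\Delta x|\le C_\Lambda(|\Delta y|+\eta_1),\qquad\operatorname{dist}(y,A_*)\ge c_\Lambda\eta_k\ \text{ if }k\ge2. \tag{B.3}$$
For $m\ne K$, this follows from (4.1), (4.2), (B.1) and the inclusion $A_*\subset B_m^\pm(A)$. For $m=K$, (B.1) gives
$$|\Phi_{K,\theta'}(x')-\Phi_{K,\theta}(x)|\le C_\Lambda|\Delta y|+C_\Lambda\sqrt d\,|\Delta\theta| .$$
By the choice of $\eta$, the last term is absorbed by $\eta|\Delta\theta|$ in (4.1). Likewise, $Z^\pm_\theta$ moves points by at most $C_\Lambda\sqrt d$, which is less than half the separation in (4.2). This proves (B.3).

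**Step 3: decoders.** Apply Lemma A.1 to the pairs $(y,\,x-B_m^\mp(y))$, over all $x\in A$ and $\theta\in[0,1]$. Adding $B_m^\mp$ to the resulting map gives a $C_\Lambda$-Lipschitz map $D_m^\pm$ with
$$|D_m^\pm-B_m^\mp|\le C_\Lambda\eta_k,\qquad|D_m^\pm(E^\pm_{m,\theta}(x))-x|\le C_\Lambda\eta_1\quad(x\in A). \tag{B.4}$$
These decoders do not depend on $\theta$.

**Step 4: one map for both roles.** For $k\ge2$, choose a smooth cutoff $\chi_k$ with values in $[0,1]$ and Lipschitz constant $C_\Lambda/\eta_k$. Require $\chi_k=1$ on $A_*$, and $\chi_k=0$ wherever the distance to $A_*$ is at least the bound in (B.3). Let $\chi_1\equiv1$, and define
$$H^\pm_{m,\theta}=\chi_kE^\pm_{m,\theta}+(1-\chi_k)D_m^\mp .$$
Both branches are within $C_\Lambda\eta_k$ of $B_m^\pm$, which compensates for the Lipschitz constant of $\chi_k$. With (B.2), this gives
$$\operatorname{Lip}H^\pm\le C_\Lambda,\qquad|H^\pm-\mathrm{id}|+|\partial_\theta H^\pm|+\operatorname{Lip}\partial_\theta H^\pm\le C_\Lambda\sqrt d. \tag{B.5}$$
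Moreover, for $x\in A_*$,
$$|H^\mp(H^\pm(x))-x|+|(\partial_\theta H^\mp)(H^\pm(x))|\le C_\Lambda\eta_1. \tag{B.6}$$
To see this, let $y=H^\pm(x)=E^\pm_{m,\theta}(x)$. If $k\ge2$, then $\chi_k(y)=0$. So $H^\mp(y)=D_m^\pm(y)$, its $\theta$-derivative at fixed $y$ vanishes, and (B.4) applies. If $k=1$, then (B.6) follows from (B.2), because $B_m^+$ and $B_m^-$ are mutually inverse.

Between consecutive moves, insert the linear interpolation from $H^\pm_{m,1}$ to $H^\pm_{m+1,0}$. It satisfies (B.5). The two endpoint maps agree on $A_*$, so the encoded point $y$ stays fixed. Both endpoint maps of the opposite sign send $y$ to within $C_\Lambda\eta_1$ of $x$. Hence (B.6) holds on these pieces too.

**Step 5: the student.** Concatenate the $4K-1$ pieces over $\sigma\in[h/3,2h/3]$. Use smooth parameterizations with speed at most $Cd/h$ and zero speed at the junctions. This gives $C^1$ families $H^\pm_\sigma$, equal to $\mathrm{id}$ for $\sigma\le h/3$ and to $Z_1^\pm$ for $\sigma\ge2h/3$. Define
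$$\hat X_{s,t}=X_{0,t}\circ H^\pm_{|t-s|}\circ X_{s,0},$$
where $\pm$ is the sign of $t-s$. This student equals $X_{s,t}$ on $S_{h/3}$ and satisfies (3.4). Its derivative is
$$\partial_t\hat X_{s,t}=b_t(\hat X_{s,t})\pm\big[\nabla X_{0,t}(H_\sigma^\pm)\,\partial_\sigma H^\pm_\sigma\big]\circ X_{s,0},\qquad\sigma=|t-s|. \tag{B.7}$$
Regularity follows from (B.5), (B.7) and the chain rule for $\partial_s\hat X$.

To evaluate (3.2), represent the law of $I_t$ by $X_{0,t}(x)$ with $x\sim\rho_0$. Then
$$Y_{s,t}=X_{0,s}(H_\sigma^\mp(x)),\qquad\hat X_{s,t}(Y_{s,t})=X_{0,t}\big(H_\sigma^\pm(H_\sigma^\mp(x))\big).$$
On $A_*$, (B.6) and (B.7) bound both residuals by $C_\Lambda(d/h)\eta_1$. Elsewhere, (B.5) bounds them by $C_\Lambda(d/h)\sqrt d$. Therefore
$$\mathcal E\le C_\Lambda h^{-2}d^3\big(\lambda^{2-2K}+e^{-cd}\big).$$
Since $K\ge cd$, decreasing $c$ completes the proof. ∎

### B.2 A common estimate

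Let $\hat X$ be $(L,M)$-regular. Fix $s$, and let $\mathcal I=[s-h,s+h]\cap[0,1]$. For a seed $x\sim\rho_0$, write
$$x_t=X_{0,t}(x),\quad y_t=\hat X_{t,s}(x_t),\quad r_t=\hat X_{s,t}(y_t)-x_t,\quad\xi_t=\partial_t\hat X_{s,t}(y_t)-b_t(x_t).$$
Integrating $\mathbb E(|r_t|^2+|\xi_t|^2)$ over $S_h$ gives $\mathcal E_h$. By symmetry of the strip, integrating $\mathbb E|y_t-x_s|^2$ gives $\mathrm{Err}_h$. For a set $\Omega$ of seeds, put $\|F\|_\Omega^2=\mathbb E[|F|^2\mathbf 1_\Omega]$.

**Lemma B.1.** *Let $Q\ge1$, let $n\ge4QM$ be an integer, and set $\tau=|\mathcal I|/n$. Suppose that on $\Omega$, for $t,u\in\mathcal I$ with $|t-u|\le2\tau$,*
$$|y_t-y_u|\le Q|\hat X_{s,u}(y_t)-x_u|+p_{u,t}. \tag{B.8}$$
*Then*
$$\int_{\mathcal I}\|y_t-x_s\|_\Omega^2dt\le Cn^2\Big[Q^2\int_{\mathcal I}\big(\|r_t\|_\Omega^2+\|\xi_t\|_\Omega^2\big)dt+\frac1\tau\iint_{|t-u|\le2\tau}\|p_{u,t}\|_\Omega^2\,du\,dt\Big].$$
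*If $p_{u,t}=p_u$, the last term in brackets is at most $4\int_{\mathcal I}\|p_u\|_\Omega^2du$.*

*Proof.* Split $\mathcal I$ into consecutive intervals $J_1,\dots,J_n$ of length $\tau$, and let $W_i=J_i\cup J_{i+1}$. Write $[F]_W$ for the root mean square of $\|F\|_\Omega$ when its time arguments are independent and uniform on $W$.

For $t,u\in W=W_i$, the fundamental theorem of calculus gives
$$\hat X_{s,u}(y_t)-x_u=r_t+\int_t^u\big(\xi_v+\partial_v\hat X_{s,v}(y_t)-\partial_v\hat X_{s,v}(y_v)\big)dv .$$
The norm of this vector is at most
$$q_t:=|r_t|+\int_W|\xi_v|\,dv+M\int_W|y_t-y_v|\,dv .$$
Let $m_W=[y_t-y_u]_W$, which is finite by regularity. Let $\beta_W=Q([r]_W+[\xi]_W)+[p]_W$. Since $M|W|\le1/(2Q)$,
$$[q]_W\le[r]_W+[\xi]_W+m_W/(2Q).$$
By (B.8), $m_W\le Q[q]_W+[p]_W$. Hence $m_W\le2\beta_W$.

For a window containing $s$, take $u=s$. Since $\hat X_{s,s}=\mathrm{id}$, we obtain $[y_t-x_s]_W\le[q]_W\le2\beta_W$. For $z_i=[y_t-x_s]_{J_i}$, the triangle inequality gives $|z_{i+1}-z_i|\le2m_{W_i}$. Thus $\max_iz_i\le C\sum_i\beta_{W_i}$, and
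$$\int_{\mathcal I}\|y_t-x_s\|_\Omega^2dt=\tau\sum_iz_i^2\le Cn^2\tau\sum_i\beta_{W_i}^2 .$$
Almost every time lies in at most two windows, which gives the claim. ∎

### B.3 Proofs of Theorems 3.6 and 3.7

Take $\Omega=\mathbb R^d$. Under the hypothesis of Theorem 3.6,
$$|\hat X_{s,u}(y)-\hat X_{s,u}(y')|\ge(1-\ell)|y-y'| .$$
So (B.8) holds with $Q=(1-\ell)^{-1}$ and $p_u=Q|r_u|$. Apply Lemma B.1 with $n=\lceil4QM\rceil$ and integrate over $s$.

For Theorem 3.7, the first assertion follows from $\mathcal R\ge0$ and $\mathcal R(X)=0$. Since $y_u=\hat X_{u,s}(x_u)$, inequality (B.8) holds with
$$Q=L,\qquad p_{u,t}=\big|y_t-\hat X_{u,s}(\hat X_{s,u}(y_t))\big| .$$
Take $h=1$ and $n=\lceil4LM\rceil$. Integrating over $s$ gives $\mathrm{Err}\le Cn^2(L^2\mathcal E+n\mathcal R)$. ∎

### B.4 Proof of Theorem 3.4

We need a quantitative form of invariance of domain. It uses Borsuk's theorem [19]: a continuous odd map from a closed centered ball in $\mathbb R^d$ to $\mathbb R^d$, with no zero on the boundary, has odd degree.

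**Lemma B.2.** *Let $E,D:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, with $L\ge1$, and put $g=D\circ E-\mathrm{id}$. Let $\kappa\ge1$, $R=\sqrt d/\kappa$ and $\Omega=\{|x|\le\kappa\sqrt d\}$. There is a function $p\ge0$ with $\|p\|_\Omega^2\le(CL)^{16d}\,\mathbb E|g|^2$ such that*
$$|y-E(x)|\le2L|D(y)-x|+p(x)\qquad\text{whenever }|y-E(x)|\le R/(4L).$$

*Proof.* Let $p(x)$ be the supremum of the radii $\varrho\in(0,R]$ for which
$$\sup_{B(x,\varrho)}|g|>\frac{\varrho}{8L^2}, \tag{B.9}$$
with $p(x)=0$ if there are none.

Given $y$, put $\varrho=4L|y-E(x)|$. If $\varrho\le p(x)$, the inequality holds. Otherwise $|g|\le\varrho/(8L^2)$ on the closed ball $B(x,\varrho)$. Two points of this ball at distance $\varrho$ then have $E$-images at distance at least $3\varrho/(4L)$, which exceeds $|y-E(x)|$. Hence the homotopy
$$G_\theta(v)=E\Big(x+\frac v{1+\theta}\Big)-E\Big(x-\frac{\theta v}{1+\theta}\Big)-(1-\theta)(y-E(x)),\qquad\theta\in[0,1],$$
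has no zero on $|v|=\varrho$. The map $G_1$ is odd, so $G_0$ has nonzero degree. Thus $y=E(x')$ for some $x'\in B(x,\varrho)$, and
$$|y-E(x)|\le L|x'-x|\le L|D(y)-x|+L|g(x')|\le L|D(y)-x|+\tfrac12|y-E(x)| .$$

It remains to bound $p$. The map $g$ is $2L^2$-Lipschitz. So (B.9) implies $|g|\ge\varrho/(16L^2)$ on a ball of radius $\varrho/(32L^4)$ inside $B(x,2\varrho)$. Consequently, $\varrho$ is at most $(64L^4)^{d+1}$ times the average of $|g|$ over $B(x,2\varrho)$.

For $x\in\Omega$ and $|x'-x|\le2R$, we have $\rho_0(x)\le e^{4d}\rho_0(x')$. Therefore, on $\Omega$,
$$p\sqrt{\rho_0}\le e^{2d}(64L^4)^{d+1}\,\mathsf M\big(|g|\sqrt{\rho_0}\big),$$
where $\mathsf M$ is the Hardy–Littlewood maximal operator. Its norm on $L^2(\mathbb R^d)$ is at most $C^d$, which finishes the proof. ∎

We return to the notation of B.2, with $h=1$ and $\Omega=\{|x|\le\kappa\sqrt d\}$. Take $\kappa=1+2\sqrt{\log(e+1/\mathcal E)}$. If $\mathcal E=0$, run the argument for arbitrary $\kappa$ and let $\kappa\to\infty$.

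Regularity gives
$$|\dot y_t|\le C_\Lambda LM(\sqrt d+|x|). \tag{B.10}$$
Since $y_s=x_s$, (G1) and Cauchy–Schwarz bound the contribution of $\Omega^c$ to $\mathrm{Err}$ by
$$C_\Lambda L^2M^2d\,e^{-(\kappa-1)^2d/4}\le C_\Lambda L^2M^2d\,\mathcal E .$$
This is within both claimed bounds.

For each $u$, put
$$E=\hat X_{u,s}\circ X_{0,u},\qquad D=X_{u,0}\circ\hat X_{s,u},\qquad g=D\circ E-\mathrm{id}.$$
Both $E$ and $D$ are $L_1$-Lipschitz, with $L_1=e^\Lambda L$. Moreover,
$$E(x)=y_u,\qquad|g(x)|\le e^\Lambda|r_u|,\qquad|D(y)-x|\le e^\Lambda|\hat X_{s,u}(y)-x_u| .$$

**Part (a).** Choose $n=\lceil C_\Lambda L^2M\kappa^2\rceil$ with a sufficiently large constant. By (B.10), $|y_t-y_u|\le R/(4L_1)$ on $\Omega$ whenever $|t-u|\le2/n$. Lemma B.2 then gives (B.8), with
$$Q=2e^\Lambda L_1,\qquad\|p_u\|_\Omega^2\le(C_\Lambda L)^{16d}\,\mathbb E|r_u|^2 .$$
Lemma B.1, integrated over $s$, bounds the contribution of $\Omega$ by $(C_\Lambda L)^{20d}M^2\kappa^4\mathcal E$.

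**Part (b).** Now $\|\nabla^2D\|\le C_\Lambda L^2M$ and $\|\nabla g\|+\|\nabla^2g\|\le C_\Lambda L^4M$. Gaussian integration by parts gives
$$\mathbb E\|\nabla g\|_F^2=\mathbb E\Big[g\cdot\Big((\nabla g)x-\sum_i\partial_i^2g\Big)\Big]\le C_\Lambda L^4Md\,(\mathbb E|r_u|^2)^{1/2}.$$
The set $F_u=\{\|\nabla g\|>\frac12\}$ has probability at most four times this bound.

Outside $F_u$, the product $\nabla D(E(x))\nabla E(x)$ has an inverse of norm at most 2. Both factors are square, so $\|\nabla D(E(x))^{-1}\|\le2L_1$. By Taylor's formula,
$$|y-E(x)|\le4L_1|D(y)-D(E(x))|\qquad\text{for }|y-E(x)|\le c_\Lambda/(L^3M)\le1 .$$
Choose $n=\lceil C_\Lambda L^4M^2\kappa\sqrt d\rceil$. By (B.10), $y_t$ lies in this range on $\Omega$ whenever $|t-u|\le2/n$. So (B.8) holds with $Q=4e^\Lambda L_1$ and $p_u=Q|r_u|+\mathbf 1_{F_u}$. Finally, $\iint(\mathbb E|r_u|^2)^{1/2}du\,ds\le\sqrt{\mathcal E}$, and Lemma B.1 gives the claim. ∎

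### B.5 Proofs of (3.3) and Corollary 3.5

The function $G(s,t)=(\mathbb E|\hat X_{s,t}(x_s)-x_t|^2)^{1/2}$ is $T$-Lipschitz in each time, with $T=C_\Lambda LM\sqrt d$. It vanishes on the diagonal, so $G_0:=G(0,1)\le T$. On the square of side $G_0/(4T)$ at the corner $(0,1)$, we have $G\ge G_0/2$. Hence
$$\mathrm{Err}\ge\frac{G_0^4}{64T^2}.$$
Since $W_2(\hat\rho_1,\rho_1)\le G_0$, this proves (3.3).

For the lower bound on $\varepsilon_*$, suppose $W_2(\hat\rho_1,\rho_1)\ge1/d$, $M=d^2$ and $\mathcal E\le1$. Then (3.3) and Theorem 3.4(a) give
$$d^{-4}\le C_\Lambda L^2d^9(C_\Lambda L)^{20d}\sqrt{\mathcal E}.$$
Thus $\mathcal E\ge e^{-C(\Lambda,L)d}$.

For the upper bound, choose a vector $m$ with $|m|=\sqrt d$ and set $b'_t(x)=b_t(x-tm)+m$. This field satisfies (3.1) with constant $3\Lambda$, and $|b'-b|\le3\Lambda\sqrt d$. Its flow obeys $X'_{0,1}=X_{0,1}+m$. Theorem 3.3 with $h=1$ gives a student whose output law is $\rho_1$ translated by $m$, so $W_2(\hat\rho_1,\rho_1)=\sqrt d$. For $L,d\ge C_\Lambda$, this student is $(L,d^2)$-regular and has excess loss at most $e^{-cd}$, after decreasing $c$. ∎
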